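\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\p}{\partial}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\stp}{\stackrel{P}{\rightarrow}}
\newcommand{\std}{\stackrel{d}{\rightarrow}}

\title{Two-step estimation of a bivariate stable Clayton subordinator with equal margins: a short proof of asymptotic normality and a corrected covariance matrix}
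\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bivariate stable subordinator with equal margins and a Clayton L\'evy copula, of which all jumps larger than $\eps$ in a fixed time interval are observed. We give a short proof that the two-step estimator of Esmaeili and Kl\"uppelberg is asymptotically normal as $\eps\to0$. After rescaling, the data are a Poisson sample from a fixed law, the first step is explicit, and the second is a single scalar equation. The covariance matrix stated in arXiv:1306.1725 turns out to be incorrect for every parameter value, and we prove the theorem with the correct matrix. The non-degeneracy assumption made there is shown to hold always. Moreover, with probability tending to one the second-step equation has exactly one root, which is the global maximiser of the second-step likelihood.
\end{abstract}

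\section{Introduction}\label{s1}

In \cite{EK13}, Esmaeili and Kl\"uppelberg adapted the method of inference functions for margins (cf.\ Joe~\cite{Joe}, Ch.~10) to L\'evy processes. The data are the jumps larger than $\eps$ in a time interval $[0,t]$. The marginal parameters are fitted first, without regard to dependence, and the L\'evy copula is then fitted to the common jumps. Their main result, Theorem~4.8, concerns a bivariate $\al$-stable Clayton subordinator with equal margins and asserts that the three estimates are jointly asymptotically normal as $\eps\to0$. The proof expands three score equations simultaneously, inverts a random $3\times3$ matrix, and calculates the two matrices which make up the Godambe information. Their entries contain powers of $\log\eps$, which disappear only at the end. We know of no other treatment of this theorem. All our references to \cite{EK13} are to the arXiv version, which we have not compared with the journal version.

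These matrices can be avoided. If the jumps are measured in units of $\eps$, they form a Poisson sample from a fixed law, and $\eps$ affects only the expected sample size. The first step can be solved explicitly, and inserting its solution removes both $\eps$ and the scale parameter from the second step. One scalar equation remains. A sign argument locates its roots, and the mean value theorem gives the limit law. The covariances take a few lines, because the smaller coordinate of a common jump is independent of the ratio of the larger to the smaller one.

We must stress that the covariance matrix printed in \cite{EK13} is incorrect, so the theorem cannot be proved literally as stated. For instance, the limit variance of the estimate of $\al$ is $\al^2(1+2^{-1/\delta})$, where $\delta$ is the Clayton parameter, and not $\al^2$. Theorem~\ref{main} below has the same model, estimator, normalisation and limit regime as the original, and the correct matrix. It does not need the assumption $b\ne0$ of \cite{EK13}. No result of that paper is used: apart from elementary probability we need only the Poisson structure of the jumps and the uniform law of large numbers for i.i.d.\ variables.

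The individual devices are well known. The first-step estimates go back to Basawa and Brockwell~\cite{BB}; for the use of the jump intensity as a parameter see H\"opfner and Jacod~\cite{HJ}. Splitting off an independent exponential variable is standard for multivariate threshold exceedances; cf.\ Rootz\'en, Segers and Wadsworth~\cite{RSW}, who use the maximum where we use the minimum. Normalising a score so as to control it on a non-compact parameter set is an idea found in Huber~\cite{Huber}, and the linearisation of a second step is as in Newey and McFadden~\cite{NM}, Section~6. The results closest to our correction concern Hill estimators from tail dependent samples. Their asymptotic correlation equals the tail dependence coefficient, which here would be $2^{-1/\delta}$; see Dematteo and Cl\'emen\c con~\cite{DC}, Th.~3.5, and Daouia, Padoan and Stupfler~\cite{DPS}, Th.~1.

Section~\ref{s2} describes the model and the rescaled observations, and Section~\ref{s3} the two estimation steps. Consistency and asymptotic normality are proved in Section~\ref{s4}. In Section~\ref{s5} we compare our covariance matrix with that of \cite{EK13}. The second moments are calculated in the Appendix.

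\section{Preliminaries}\label{s2}

\subsubsection*{The stable Clayton subordinator}

Let $c>0$, $0<\al<1$ and $\delta>0$, and put $\theta=\al\delta$. We consider a bivariate subordinator whose marginal tail integrals both equal $cx^{-\al}$ and whose L\'evy copula is $(s_1^{-\delta}+s_2^{-\delta})^{-1/\delta}$. In other words, its L\'evy measure $\Pi$ is concentrated on $(0,\infty)^2$ and satisfies
\[
\Pi\big([x,\infty)\times[y,\infty)\big)=c\,(x^\theta+y^\theta)^{-\al/\theta}.
\]
The density of $\Pi$ is
\[
\nu_{c,\al,\theta}(x,y)=c\,\al(\al+\theta)(xy)^{\theta-1}(x^\theta+y^\theta)^{-\al/\theta-2}.
\]
The jumps in $[0,t]$ form a Poisson random measure with mean $t\Pi$; cf.\ Sato~\cite{Sato}, Th.~19.2. The true parameter is $(c_0,\al_0,\theta_0)$. \emph{Whenever the indices $\al,\theta$ of a symbol are omitted, it is evaluated at the true parameter}, after any differentiation.

\subsubsection*{The rescaled observations}

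In each component we observe the jumps larger than $\eps$ in $[0,t]$, and we know which of them are simultaneous. Equivalently, for every jump $(x,y)$ with $\max(x,y)>\eps$ we observe
\[
(u,v)=\big(\log^+(x/\eps),\ \log^+(y/\eps)\big)\in[0,\infty)^2\setminus\{(0,0)\}.
\]
The common jumps are the points in $Q=(0,\infty)^2$. We write
\[
k=\one_{\{u>0\}}+\one_{\{v>0\}}=1+\one_Q,\qquad w=|u-v|,\qquad \La=c_0\,\eps^{-\al_0}t .
\]
Since $\Pi$ is homogeneous, the points $(u,v)$ form a Poisson random measure $N$ with mean $\La\mu$, where the finite measure $\mu$ does not depend on $\eps$, $t$ or $c_0$. Its margins are given by
\begin{equation}\label{margins}
\mu\{u>s\}=\mu\{v>s\}=e^{-\al_0s},\qquad s\ge0 .
\end{equation}
On $Q$ it has density $p=p_{\al_0,\theta_0}$, where $p_{\al,\theta}(u,v)=e^{u+v}\nu_{1,\al,\theta}(e^u,e^v)$. Explicitly,
\begin{equation}\label{p}
p_{\al,\theta}(u,v)=\al e^{-\al\min(u,v)}\cdot(\al+\theta)\,e^{\theta w}(1+e^{\theta w})^{-\al/\theta-2},
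\end{equation}
and the total mass of this density is
\begin{equation}\label{q}
\int_Qp_{\al,\theta}(u,v)\,du\,dv=q_{\al,\theta}:=2^{-\al/\theta}.
\end{equation}
We abbreviate $Nf=\int f\,dN$ and $\mu f=\int f\,d\mu$. By \eqref{margins}, all polynomials in $u,v$ are $\mu$-integrable, $\mu k=2$ and $\mu(u+v)=2/\al_0$.

\section{Two-step estimation from the rescaled jumps}\label{s3}

The estimator is that of \cite{EK13}, Section~3.2. Where a maximiser below fails to exist or to be unique, the estimate may be given an arbitrary value. Proposition~\ref{cons} shows that this happens with probability tending to zero.

\medskip
{\bf Step 1:} Let $z_1,\ldots,z_n$ be the observed jump sizes of both components, pooled, so that $n=Nk$. The estimate $(\wt c,\wt\al)$ maximises
\[
-2c\,\eps^{-\al}t+n\log(c\al)-(\al+1)\sum_{i=1}^n\log z_i
\]
over $c,\al>0$. In terms of $L=c\,\eps^{-\al}t$ and $\al$, this function equals
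$(n\log L-2L)+(n\log\al-\al N(u+v))$ up to an additive constant. For $n\ge1$ its unique maximiser is therefore given by
\begin{equation}\label{step1}
\wt c\,\eps^{-\wt\al}t=\frac{Nk}{2},\qquad \wt\al=\frac{Nk}{N(u+v)} .
\end{equation}
As $\wt\al$ will be seen to be consistent, imposing $\al<1$ makes no difference in the limit.

\medskip
{\bf Step 2:} The estimate $\wt\theta$ maximises the log-likelihood of the common jumps $(x_i,y_i)$,
\[
l(\theta)=-\wt c\,\eps^{-\wt\al}t\;q_{\wt\al,\theta}+\sum_i\log\nu_{\wt c,\wt\al,\theta}(x_i,y_i),\qquad\theta>0 .
\]
By \eqref{step1}, $l(\theta)$ equals $N(\one_Q\log p_{\wt\al,\theta}-\frac k2q_{\wt\al,\theta})$ up to terms free of $\theta$. Hence
\begin{equation}\label{psi}
l'(\theta)=N\psi_{\wt\al,\theta},\qquad\text{where}\quad
\psi_{\al,\theta}=g_{\al,\theta}(w)\one_Q-\frac k2\,\p_\theta q_{\al,\theta}
\end{equation}
and $g_{\al,\theta}=\p_\theta\log p_{\al,\theta}$. Note that $\psi_{\al,\theta}$ involves neither $c$ nor $\eps$. From \eqref{p} we find
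\begin{equation}\label{g}
g_{\al,\theta}(w)=\frac1{\al+\theta}-w\tanh\frac{\theta w}2+\frac{\al}{\theta^2}\,h(\theta w),
\qquad h(z)=\log(1+e^{-z})+\frac z{1+e^z}.
\end{equation}
Since $h'(z)=-ze^z/(1+e^z)^2$, the function $h$ decreases on $[0,\infty)$ from $\log2$ to $0$. In particular, $g_{\al,\theta}(w)$ is decreasing in $w$. Furthermore, \eqref{p} and \eqref{g} show that, for $(\al,\theta)$ in a compact subset of $(0,\infty)^2$ and some constant $C$,
\begin{equation}\label{bounds}
|g_{\al,\theta}|+|\p_\al g_{\al,\theta}|+|\p_\theta g_{\al,\theta}|\le C(1+w),
\qquad p_{\al,\theta}\le Ce^{-\max(u,v)/C}.
\end{equation}

\begin{remark}
The formula displayed for $1/\wt\al$ in \cite{EK13} has the additional term $(1-2c\,\eps^{-\al}t/n)\log\eps$. By \eqref{step1} this term vanishes at $(c,\al)=(\wt c,\wt\al)$. Evaluated at the unknown true parameter it would not define an estimator.
\end{remark}

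\section{Asymptotic behaviour of the two-step estimates}\label{s4}

All limits in this section are taken as $\La\to\infty$. This covers $\eps\to0$ for fixed $t$ as well as $t\to\infty$ for fixed $\eps$.

\subsection{Auxiliary results}

We begin with the two classical limit laws for a Poisson sample. Put $\G f=(Nf-\La\mu f)/\sqrt\La$.

\begin{lemma}\label{poisson}
{\rm(a)} Let $K$ be a compact metric space and let $f_\eta$, $\eta\in K$, be measurable functions which are pointwise continuous in $\eta$ and bounded in modulus by one $\mu$-integrable function. Then $\eta\mapsto\mu f_\eta$ is continuous and $\sup_{\eta\in K}|\La^{-1}Nf_\eta-\mu f_\eta|\stp0$.

{\rm(b)} For $f_1,\ldots,f_j\in L^2(\mu)$ the vector $(\G f_1,\ldots,\G f_j)$ converges in distribution to a centred normal vector with covariances $\mu(f_if_{i'})$.
\end{lemma}

\begin{proof}
(a) Continuity follows by dominated convergence. The measure $N$ consists of the first $J$ terms of an i.i.d.\ sequence with law $\mu/\mu1$, where $J$ is an independent Poisson variable and $J/\La\stp\mu1$. Under the stated assumptions, i.i.d.\ averages of $f_\eta$ converge a.s.\ to their expectations, uniformly in $\eta$ (van der Vaart~\cite{vdV}, Example~19.8). This gives the claim.

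(b) For $f\in L^2(\mu)$, dominated convergence yields
\[
\E e^{i\G f}=\exp\Big\{\La\,\mu\big(e^{if/\sqrt\La}-1-if/\sqrt\La\big)\Big\}\to e^{-\mu(f^2)/2}.
\]
Apply this to the linear combinations of $f_1,\ldots,f_j$.
\end{proof}

Next we describe a single common jump. Under $\PP_{\al,\theta}$ let $(U,V)$ have density $p_{\al,\theta}/q_{\al,\theta}$ on $Q$, and put $R=\min(U,V)$ and $W=|U-V|$.

\begin{lemma}\label{jump}
Under $\PP_{\al,\theta}$ the variable $\al R$ is standard exponential and independent of $W$. For fixed $\al$, the law of $W$ is stochastically decreasing in $\theta$. Moreover,
\begin{equation}\label{identities}
\E_{\al,\theta}\big[g_{\al,\theta}(W)\big]=\frac{\p_\theta q_{\al,\theta}}{q_{\al,\theta}}=\frac{\al\log2}{\theta^2},
\qquad
\E_{\al,\theta}\big[g_{\al,\theta}(W)^2+\p_\theta g_{\al,\theta}(W)\big]=\frac{\p_\theta^2q_{\al,\theta}}{q_{\al,\theta}}.
\end{equation}
\end{lemma}

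\begin{proof}
The first assertion is the product form \eqref{p}. Integration of its second factor gives
\[
\PP_{\al,\theta}(W>w)=M_\theta^{-(\al+\theta)},\qquad M_\theta=\Big(\frac{1+e^{\theta w}}2\Big)^{1/\theta}.
\]
The power mean $M_\theta$ of $1$ and $e^w$ is at least $1$ and non-decreasing in $\theta$, which proves the second assertion. For \eqref{identities}, differentiate \eqref{q} once and twice with respect to $\theta$. By \eqref{bounds} this may be done under the integral sign.
\end{proof}

Consistency will rest on the following consequence.

\begin{lemma}\label{sign}
$\mu\psi_{\al_0,\theta}$ is positive for $\theta<\theta_0$, zero for $\theta=\theta_0$, and negative for $\theta>\theta_0$.
\end{lemma}

\begin{proof}
We suppress the index $\al_0$. By \eqref{psi}, $\mu k=2$ and \eqref{identities},
\begin{align*}
\mu\psi_\theta&=q_{\theta_0}\E_{\theta_0}[g_\theta(W)]-q_\theta\E_\theta[g_\theta(W)]\\
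&=q_{\theta_0}\big(\E_{\theta_0}[g_\theta(W)]-\E_\theta[g_\theta(W)]\big)+(q_{\theta_0}-q_\theta)\frac{\al_0\log2}{\theta^2}.
\end{align*}
This vanishes at $\theta_0$. For $\theta<\theta_0$ the first term is non-negative, because $g_\theta$ is decreasing and $W$ is stochastically smaller under $\theta_0$. The second is positive, because $q_\theta$ is strictly increasing. For $\theta>\theta_0$ both signs are reversed.
\end{proof}

The limit law will be expressed through $q=2^{-\al_0/\theta_0}$ and the constants
\begin{equation}\label{abm}
a=\frac{\p_\al\p_\theta q}{q}-\E[\p_\al g(W)],\qquad
b=\frac{\p_\theta^2q}{q}-\E[\p_\theta g(W)],\qquad
m=\Cov(W,g(W)),
\end{equation}
\begin{equation}\label{mstar}
\beta=\frac{\al_0\log2}{\theta_0^2},\qquad \omega=\E[W],\qquad m_*=m+\Big(1-\frac q2\Big)\beta\omega .
\end{equation}
They are finite by \eqref{bounds} and depend only on $(\al_0,\theta_0)$. From \eqref{psi}, $\mu k=2$ and \eqref{identities} we read off
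\begin{equation}\label{slopes}
\mu(\p_\al\psi)=-qa,\qquad \mu(\p_\theta\psi)=-qb,\qquad b=\E[g(W)^2]\ge\beta^2>0 .
\end{equation}
Finally, the first step is governed by the function $\phi=k-\al_0(u+v)$, for which $\mu\phi=0$. The following moments are calculated in the Appendix.

\begin{lemma}\label{moments}
We have
\begin{align*}
\mu(k^2)&=2(1+q),&\mu(k\phi)&=-q\al_0\omega,&\mu(k\psi)&=q(1-q)\beta,\\
\mu(\phi^2)&=2(1+q),&\mu(\phi\psi)&=-q\al_0m_*,&\mu(\psi^2)&=qb-\tfrac12q^2(3-q)\beta^2 .
\end{align*}
\end{lemma}

\subsection{Consistency and the normal limit}

\begin{proposition}\label{cons}
Assume the model and the observations of Section~\ref{s2}, and let $\La\to\infty$. With probability tending to one, $n\ge1$ and $l'$ has exactly one zero in $(0,\infty)$, which is the unique maximiser $\wt\theta$ of $l$. Moreover, $(\wt\al,\wt\theta)\stp(\al_0,\theta_0)$.
\end{proposition}

\begin{proof}
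By Lemma~\ref{poisson}(a), $n/\La\stp2$ and $N(u+v)/\La\stp2/\al_0$. Hence $\wt\al\stp\al_0$ by \eqref{step1}.

To treat all $\theta$ at once, put $f_{\al,\theta}=\theta^2(1+\theta)^{-2}\psi_{\al,\theta}$. By \eqref{g} and $\theta^2\p_\theta q_{\al,\theta}=2^{-\al/\theta}\al\log2$, this function extends continuously to the compact parameter set $[\al_0/2,2\al_0]\times[0,\infty]$, with
\[
f_{\al,0}=\al\log2\cdot\one_Q,\qquad f_{\al,\infty}=-w\one_Q,\qquad |f_{\al,\theta}|\le1+w+2\al\log2 .
\]
Lemma~\ref{poisson}(a) and $\wt\al\stp\al_0$ therefore give
\[
\sup_{0\le\theta\le\infty}\big|\La^{-1}Nf_{\wt\al,\theta}-\mu f_{\al_0,\theta}\big|\stp0 .
\]
By Lemma~\ref{sign} and the two boundary values, the continuous function $\theta\mapsto\mu f_{\al_0,\theta}$ is positive on $[0,\theta_0)$ and negative on $(\theta_0,\infty]$. Fix $r\in(0,\theta_0)$. By compactness this function is bounded away from zero outside $(\theta_0-r,\theta_0+r)$. So, with probability tending to one,
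\[
l'>0\ \text{ on }(0,\theta_0-r]\qquad\text{and}\qquad l'<0\ \text{ on }[\theta_0+r,\infty).
\]
If $r$ is small enough, then also $l''(\theta)=N\p_\theta\psi_{\wt\al,\theta}<0$ on $[\theta_0-r,\theta_0+r]$ with probability tending to one, by Lemma~\ref{poisson}(a), \eqref{bounds} and \eqref{slopes}. On these events $l'$ has a single zero, which maximises $l$ and lies within $r$ of $\theta_0$.
\end{proof}

The main theorem now follows from one application of the mean value theorem.

\begin{theorem}\label{main}
Consider the bivariate stable Clayton subordinator with common marginal parameters $c_0>0$, $\al_0\in(0,1)$ and dependence parameter $\theta_0>0$, observed on $[0,t]$ as in Section~\ref{s2}. Let $q=2^{-\al_0/\theta_0}$ and let $a,b,\beta,m_*$ be given by \eqref{abm} and \eqref{mstar}. Then $b>0$ and, as $\eps\to0$ for fixed $t>0$,
\begin{equation}\label{AN}
\sqrt{2c_0\eps^{-\al_0}t}
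\begin{pmatrix}\dfrac{\log\wt c-\log c_0}{\log\eps}\\[2mm] \wt\al-\al_0\\ \wt\theta-\theta_0\end{pmatrix}
\std\mathcal N_3(\mathbf 0,\Sigma),\qquad
\Sigma=\begin{pmatrix}\sigma_1&\sigma_1&\sigma_2\\ \sigma_1&\sigma_1&\sigma_2\\ \sigma_2&\sigma_2&\sigma_3\end{pmatrix},
\end{equation}
where
\begin{gather*}
\sigma_1=\al_0^2(1+q),\qquad
\sigma_2=-\frac{\al_0^2\big((1+q)a+m_*\big)}{b},\\
\sigma_3=\frac2{bq}-\frac{(3-q)\beta^2}{b^2}+\frac{a\al_0^2\big((1+q)a+2m_*\big)}{b^2}.
\end{gather*}
\end{theorem}

\begin{proof}
We saw in \eqref{slopes} that $b>0$. By Lemmas~\ref{poisson}(b) and~\ref{moments}, the pair
$\big(\frac{\al_0}{\sqrt2}\G\phi,\frac{\sqrt2}{q}\G\psi\big)$ converges in distribution to a centred normal pair $(\xi,\zeta)$ with
\begin{equation}\label{xizeta}
\Var\xi=\al_0^2(1+q),\qquad \Cov(\xi,\zeta)=-\al_0^2m_*,\qquad \Var\zeta=\frac{2b}q-(3-q)\beta^2 .
\end{equation}
Since $\mu\phi=0$ and $N(u+v)/\La\stp2/\al_0$, the second equation in \eqref{step1} gives
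\begin{equation}\label{linalpha}
\sqrt{2\La}\,(\wt\al-\al_0)=\sqrt{2\La}\,\frac{N\phi}{N(u+v)}=\frac{\al_0}{\sqrt2}\,\G\phi+o_P(1).
\end{equation}
Now apply the mean value theorem to the real function $(\al,\theta)\mapsto\La^{-1}N\psi_{\al,\theta}$ between $(\al_0,\theta_0)$ and $(\wt\al,\wt\theta)$. By Proposition~\ref{cons}, Lemma~\ref{poisson}(a), \eqref{bounds} and \eqref{slopes}, its gradient tends to $(-qa,-qb)$ in probability, uniformly on this segment. Thus, with probability tending to one,
\[
0=\La^{-1}N\psi-\big(qa+o_P(1)\big)(\wt\al-\al_0)-\big(qb+o_P(1)\big)(\wt\theta-\theta_0).
\]
As $qb>0$, and $\mu\psi=0$ by Lemma~\ref{sign}, we may solve for $\wt\theta-\theta_0$ and insert \eqref{linalpha}:
\begin{equation}\label{lintheta}
\sqrt{2\La}\,(\wt\theta-\theta_0)=\frac1b\Big(\frac{\sqrt2}q\,\G\psi-a\,\frac{\al_0}{\sqrt2}\,\G\phi\Big)+o_P(1).
\end{equation}
Finally, the first equation in \eqref{step1} reads
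\begin{equation}\label{linc}
\log\wt c-\log c_0=(\wt\al-\al_0)\log\eps+\log\Big(1+\frac{\G k}{2\sqrt\La}\Big).
\end{equation}
The last term is $O_P(\La^{-1/2})$ and $|\log\eps|\to\infty$, so the first two components in \eqref{AN} differ by $o_P(1)$. Hence the vector in \eqref{AN} converges in distribution to $(\xi,\xi,(\zeta-a\xi)/b)^\top$, which by \eqref{xizeta} has covariance matrix $\Sigma$.
\end{proof}

\begin{remark}
Relations \eqref{linalpha}--\eqref{linc} require only $\La\to\infty$. For fixed $\eps$ and $t\to\infty$ they give
\[
\sqrt{2\La}\,\big(\log\wt c-\log c_0,\ \wt\al-\al_0,\ \wt\theta-\theta_0\big)\std\big(\chi+\xi\log\eps,\ \xi,\ (\zeta-a\xi)/b\big),
\]
where $\chi$ is the limit of $\G k/\sqrt2$. The vector $(\chi,\xi,\zeta)$ is centred normal, and by Lemma~\ref{moments} we have $\Var\chi=1+q$, $\Cov(\chi,\xi)=-q\al_0^2\omega/2$ and $\Cov(\chi,\zeta)=(1-q)\beta$.
\end{remark}

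\section{Comparison of the covariance matrices}\label{s5}

The constants $a,b,m$ in \eqref{abm} are those of \cite{EK13}. Indeed, $g_{\al,\theta}=\p_\theta\log\nu_{c,\al,\theta}=(\al+\theta)^{-1}+T$ with
\[
T(x,y)=\log(xy)+\frac\al{\theta^2}\log(x^\theta+y^\theta)-\Big(2+\frac\al\theta\Big)\p_\theta\log(x^\theta+y^\theta).
\]
Inserting this in the definitions of $a$ and $b$ gives formulas (4.6) and (4.7) of that paper. The constant $m$ is defined there as $2\Cov(U,T(e^U,e^V))$. By symmetry this equals $\Cov(2R+W,g(W))$, which is $\Cov(W,g(W))$ by Lemma~\ref{jump}. Their constant $d$ is $q/2$.

In our notation, Theorem~4.8 of \cite{EK13} thus asserts \eqref{AN} with $\sigma_1,\sigma_2,\sigma_3$ replaced by
\[
\al_0^2,\qquad -\frac{\al_0^2(a+m)}b,\qquad \frac2{bq}-\frac{3\beta^2}{b^2}+\frac{a\al_0^2(a+2m)}{b^2}.
\]
Since $q>0$, already the first of these differs from $\sigma_1$ for every parameter value.

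The discrepancy arises at two places in the proof of their Lemma~4.6. First, the information identity is applied to the criterion of Step~1, as if the pooled jump sizes were a Poisson sample. But a common jump enters this criterion twice, so that $\mu(k^2)=\mu(\phi^2)=2(1+q)$ rather than $2$. Second, in the mixed moment all variables $\log(z_i/\eps)-1/\al_0$ are treated as centred given the numbers of single and common jumps. For a common jump, however, $\E[U]=1/\al_0+\omega/2$. This accounts for the difference between $m_*$ and $m$.

\begin{example}
Table~1 of \cite{EK13} reports simulations of 100 paths with $c_0=t=\theta_0=1$ and $\al_0=1/2$, so that $1+q\approx1.707$. Below we set the root mean square error of $\wt\al$ found there against the two asymptotic standard deviations.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\eps$ & simulated in \cite{EK13} & $\al_0\sqrt{(1+q)/(2\La)}$ & $\al_0/\sqrt{2\La}$\\
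\hline
$10^{-3}$ & 0.0859 & 0.0821 & 0.0629\\
$10^{-5}$ & 0.0257 & 0.0260 & 0.0199\\
\hline
\end{tabular}
\end{center}
The simulated values are close to those predicted by Theorem~\ref{main}. This is an illustration only and plays no part in the proof.
\end{example}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{moments}]
Write $\phi=\phi_1+\phi_2$ with $\phi_1=(1-\al_0u)\one_{\{u>0\}}$ and $\phi_2=(1-\al_0v)\one_{\{v>0\}}$. By \eqref{margins}, $\mu(\phi_1^2)=\mu(\phi_2^2)=1$. An integral over $Q$ with respect to $\mu$ is $q$ times an expectation in $(U,V)$. At the point $(U,V)$ the functions $\phi_1,\phi_2$ take the values $Z$ and $Z-\al_0W$ in some order, where $Z=1-\al_0R$. By Lemma~\ref{jump}, $Z$ has mean $0$ and variance $1$ and is independent of $W$. Using $k=1+\one_Q$, $\mu k=2$ and $\mu\phi=0$, we obtain
\begin{align*}
\mu(k^2)&=\mu k+2\mu(Q)=2(1+q),\\
\mu(\phi^2)&=2+2q\,\E[Z(Z-\al_0W)]=2(1+q),\\
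\mu(k\phi)&=\mu\phi+q\,\E[2Z-\al_0W]=-q\al_0\omega .
\end{align*}
Next, $\psi=g\one_Q-\frac12q\beta k$. By \eqref{identities}--\eqref{slopes} we have $\E[g(W)]=\beta$, $\E[g(W)^2]=b$ and $\E[Wg(W)]=m+\beta\omega$. Since $k=2$ on $Q$, it follows that
\begin{align*}
\mu(k\psi)&=2q\beta-\tfrac12q\beta\,\mu(k^2)=q(1-q)\beta,\\
\mu(\phi\psi)&=q\,\E[(2Z-\al_0W)g(W)]-\tfrac12q\beta\,\mu(k\phi)\\
&=-q\al_0(m+\beta\omega)+\tfrac12q^2\al_0\beta\omega=-q\al_0m_*,\\
\mu(\psi^2)&=qb-2q^2\beta^2+\tfrac14q^2\beta^2\mu(k^2)=qb-\tfrac12q^2(3-q)\beta^2 .\qedhere
\end{align*}
\end{proof}

\end{document}
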